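# Limit cycles of stretched-exponential length in partially symmetric random neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of binary neurons with symmetric couplings and parallel updates has no limit cycle longer than two. We study how this changes for a fully connected network of $N$ neurons with Gaussian couplings and a fixed symmetry parameter $0<\eta<1$.

We prove that, with probability tending to one, the network has exponentially many limit cycles of every even length between $4$ and $\exp(N^{1/25})$, and transients of length at least $\exp(N^{1/25})$. The reason is that it can compute: from suitable initial conditions, it iterates exactly any prescribed two-layer threshold circuit with bounded integer weights and width $O(N^{1/25})$. No coupling is modified and no external field is applied.

We also prove that, for $\eta$ close to one, long cycles remain a small minority. The mean number of configurations on cycles of all lengths greater than two is at most $e^{-c\sqrt N}$ times the mean number of 2-cycles. This establishes the non-chaotic side of the transition in the annealed average cycle length conjectured by Hwang et al.

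## 1. Introduction

A recurrent neural network holds a static memory as a fixed point and a temporal sequence as a limit cycle. A basic question is which sequences are already present in an unstructured network, and how this repertoire depends on the reciprocity of the synapses. The standard model consists of $N$ neurons $\sigma_i=\pm1$ updated in parallel:

$$
\sigma(t+1)=F(\sigma(t)),\qquad F(\sigma)_i=\operatorname{sgn}\Big(\sum_{j}J_{ij}\sigma_j\Big). \tag{1}
$$

Throughout, $J_{ii}=0$ and the pairs $(J_{ij},J_{ji})$, $i<j$, are independent centered Gaussian pairs with unit variances and correlation $\eta$. We write $n_L(J)$ for the number of cycles of minimal period $L$, and $n_L$ for its mean.

At $\eta=1$ only the lengths $1$ and $2$ occur [1]. The mean number of fixed points was computed by Tanaka and Edwards [2], and for general $\eta$ by Gutfreund, Reger and Young [3]. For $\eta>0$ it grows at the exponential rate

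$$
\Sigma_1=\max_{S\ge0}\Big[\log\big(2\Phi(\eta S)\big)-\tfrac12\eta S^2\Big]>0,
$$

where $\Phi$ is the standard Gaussian distribution function. From simulations and an annealed approximation, Bastolla and Parisi [4, 5] predicted exponentially long cycles at small $\eta$ and exponentially long transients at every $\eta<1$.

Hwang, Folli, Lanza, Parisi, Ruocco and Zamponi [6] computed growth rates $\Sigma_L$ for fixed $L$ by a saddle point method. They found $\Sigma_2=2\Sigma_1$, and their expansion at small $\eta$ indicates that $\Sigma_L$ decays exponentially in $L$. They then extrapolated to lengths that grow with $N$ and conjectured a transition in the average cycle length

$$
\bar L=\frac{\sum_L L\,n_L}{\sum_L n_L}. \tag{2}
$$

It should tend to $2$ above a critical value of $\eta$ and diverge below it.

The rigorous work closest to this problem concerns fixed points of symmetric models [7, 8, 9]. Very long cycles have been obtained for couplings designed to produce them [10, 11]. To our knowledge, the random network (1) has not been proved to have a cycle of superpolynomial length for any $\eta$, and neither side of the transition has been proved to occupy an interval of $\eta$. The difficulty is that a long orbit uses each coupling many times, so that its probability is no longer described by a few order parameters.

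In this paper we prove three results. In the first two, $0<\eta<1$ is fixed and

$$
0<\Sigma<\Sigma_*:=\frac{\eta}{\pi(1+\eta)} .
$$

- **The network computes (Theorem 1).** Prescribe a two-layer threshold circuit with bounded integer weights and width $O(N^{1/25})$. With probability tending to one, there are $e^{\Sigma N}$ disjoint sets of configurations on each of which $F^4$ acts exactly as this circuit.
- **Long cycles are abundant (Theorem 2).** With probability tending to one, $n_L(J)\ge e^{\Sigma N}$ for all even $L$ with $4\le L\le\exp(N^{1/25})$ at once. There are also transients of length at least $\exp(N^{1/25})$.
- **The non-chaotic phase exists (Theorem 3).** There is $\eta_0<1$ such that $\bar L=2+O(e^{-c\sqrt N})$ for every fixed $\eta\in[\eta_0,1)$. Cycles of all lengths up to $2^N$ are included.

Thus the restriction to periods one and two collapses under any fixed small asymmetry, but survives as a statement about the great majority of cycles. The first two results concern special initial conditions. They say nothing about the orbit of a random one.

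The idea behind Theorem 1 is to use the multiplicity of fixed points as a resource. Almost all neurons are frozen in one of exponentially many stable patterns. By choosing the pattern, we can give the remaining neurons any fields we like. These fields then select, from the random couplings, a subnetwork that performs the computation.

Two ingredients have precedents. Selecting units of a wide random layer, by pruning or by biases, is a known way to approximate functions [12], and also dynamical systems over a finite time [13]. Here there are no biases to adjust, a neuron's input and output weights are correlated, and the simulation must be exact for all time. Second moments combined with concentration were used to find stable fixed points of symmetric models in [8, 9]. We follow that strategy, with an estimate that needs no numerical verification.

The paper is organized as follows. Section 2 develops the tools, Section 3 states and proves the theorems, and Section 4 compares them with the predictions of [6]. Three longer estimates are proved in the appendices.

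## 2. Methods

### 2.1 Conventions and standard inequalities

"With high probability" means with probability $1-o(1)$, and $N$ is always large. The letters $c,C$ denote positive constants. They are absolute in Section 3.3 and Appendix C, and elsewhere may depend on the fixed parameters. The block of $J$ with rows in $P$ and columns in $B$ is $J_{PB}$. Almost surely no local field vanishes.

We use four standard facts.

- **(G1)** Condition a Gaussian vector on a convex set of positive probability. A linear functional $V$ whose variance was $v$ before conditioning then satisfies $\mathbb E e^{V-\mathbb EV}\le e^{v/2}$. This follows from the Brascamp–Lieb variance inequality [14], applied to the exponential tilts of the conditioned law.
- **(G2)** For a centered Gaussian vector $\omega$, the event $\{|\omega_j|<c_j\}$ is nonnegatively correlated with $\{|\omega_i|<c_i\text{ for all }i\in B\}$ (Khatri–Šidák [15]).
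- **(G3)** Increasing functions of independent variables are nonnegatively correlated (Harris; see [16]).
- **(G4)** If a set has standard Gaussian measure at least $n^{-C}$, its $C'\sqrt{\log n}$-neighborhood has measure $1-o(1)$, where $C'$ depends only on $C$ [16].

### 2.2 Frozen backgrounds

Split the neurons into a small *pool* $P$ and a *background* $B$, and write configurations as $(\tau,x)\in\{\pm1\}^P\times\{\pm1\}^B$. The background can stay frozen, whatever the pool does, while exerting a prescribed field on it.

**Proposition 1.** *Fix $0<\eta<1$ and $0<\Sigma<\Sigma_*$. Let $|P|=K\le N^{0.49}$, and let $f\in\mathbb R^P$ satisfy $\|f\|_\infty\le\sqrt N$. With high probability, uniformly in $f$, at least $e^{\Sigma N}$ patterns $x\in\{\pm1\}^B$ satisfy*

$$
x_i\,\big(J(\tau,x)\big)_i\ge1\quad\text{for all } i\in B,\ \tau\in\{\pm1\}^P,
\qquad\text{and}\qquad
\|J_{PB}\,x-f\|_\infty\le e^{-K}. \tag{3}
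$$

The proof is in Appendices A and B. Condition (3) does not involve $J_{PP}$, which is independent of the other blocks. Hence $f$ may depend on $J_{PP}$ and on additional independent randomness.

### 2.3 Relay networks inside a driven pool

We next show that suitable fields make the pool compute. Reciprocity is an obstacle here. When a neuron excites a wide layer, the layer returns a strong echo that tends to keep the neuron active. We therefore use networks that move their information to fresh neurons at every step.

A *relay network* consists of:

- a set $A$ of $a=3m$ neurons, split into three classes of size $m$;
- an integer matrix $W$, which defines the map $\Gamma(s)_i=\mathbf 1[(Ws)_i\ge1]$ on $\{0,1\}^A$;
- a set of states $\mathcal X$ with $\Gamma(\mathcal X)\subset\mathcal X$.

We require that the active neurons of each $s\in\mathcal X$ lie in a single class and fill at least half of it, and that those of $\Gamma(s)$ lie in a different class.

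Take a pool $P=A\cup H$, where $H$ consists of $k$ hidden neurons. For $s\in\{0,1\}^A$, let $\hat s\in\{\pm1\}^P$ equal $2s-1$ on $A$ and $-1$ on $H$.

**Proposition 2.** *Fix $0<\eta<1$. Consider relay networks with $a\to\infty$ and with weights bounded by a constant, and let $k\ge a^6$. With high probability there are fields $f^\pm\in\mathbb R^P$, with $\|f^\pm\|_\infty\le3|P|\log|P|$, that have the following property. For every $s\in\mathcal X$, the two successive updates*

$$
\tau\mapsto\operatorname{sgn}(J_{PP}\tau+f^+),\qquad \tau\mapsto\operatorname{sgn}(J_{PP}\tau+f^-)
$$

*take $\hat s$ to $\widehat{\Gamma(s)}$, and every total field met on the way has modulus at least $e^{-k/2}$.*

*Proof.* **Step 1: cancelling the echo.** Let $\mathbf 1_1,\mathbf 1_2,\mathbf 1_3$ be the indicator vectors of the classes. Put $\varepsilon=a^{-3/2}$ and

$$
T=I+\Delta,\qquad \Delta=-\frac2m\sum_{l=1}^3\mathbf 1_l\mathbf 1_l^{\mathsf T}+\varepsilon W .
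$$

Let $s\in\mathcal X$. If $i$ is outside the active class, then $(Ts)_i=\varepsilon(Ws)_i$. If $i$ is inside it, then $(Ws)_i\le0$ and the class is at least half full, so $(Ts)_i\le 0$. Hence

$$
(Ts)_i\ge\varepsilon\ \text{ if }\Gamma(s)_i=1,\qquad (Ts)_i\le0\ \text{ if }\Gamma(s)_i=0. \tag{4}
$$

The sum of the singular values of $\Delta$ is at most $6+\varepsilon\sqrt a\,\|W\|_F\le C$.

**Step 2: selecting hidden neurons.** Let $\varphi=\Phi'$. For $\Lambda>0$ put

$$
c_0=\eta\,\Phi(-\Lambda),\qquad \kappa=\sqrt{2(1-\eta^2)/\pi}\ \varphi(\Lambda)/c_0 .
$$

Since $\eta<1$, we have $\kappa\to\infty$ as $\Lambda\to\infty$. Fix a constant $\Lambda$ for which $\kappa$ exceeds the sum of the singular values of $\Delta$. There is then a random pair of unit vectors $(\alpha,\beta)$ with $\kappa\,\mathbb E[\alpha\beta^{\mathsf T}]=\Delta$. To obtain it, give each pair of singular vectors the probability (singular value)$/\kappa$, and divide the remaining probability equally between two pairs $(\pm\alpha_0,\beta_0)$.

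For $j\in H$, let $w_j=(J_{ji})_{i\in A}$ and $u_j=(J_{ij})_{i\in A}$ be its input and output weights. Then

$$
u_j=\eta w_j+\sqrt{1-\eta^2}\,z_j,
$$

where all the $w_j,z_j$ are independent standard Gaussian vectors. Draw independent copies $(\alpha_j,\beta_j)$, and *select* $j$ when

$$
\rho_j:=\mathbf 1\big[(\alpha_j\cdot z_j)\operatorname{sgn}(\beta_j\cdot w_j)>\Lambda\big]=1 .
$$

Averaging over $z_j$ alone gives

$$
\mathbb E[\rho_ju_j\mid w_j,\alpha_j,\beta_j]=c_0w_j+\sqrt{1-\eta^2}\,\varphi(\Lambda)\operatorname{sgn}(\beta_j\cdot w_j)\,\alpha_j .
$$

Since $\mathbb E[\operatorname{sgn}(\beta\cdot w)\,w\mid\beta]=\sqrt{2/\pi}\,\beta$, it follows that

$$
\mathbb E[\rho_ju_j]=0,\qquad \mathbb E[\rho_ju_jw_j^{\mathsf T}]=c_0T. \tag{5}
$$

**Step 3: the response of the hidden layer.** Let $\ell=a^{3/4}$. Draw independent thresholds $b_j$ uniformly from $[-\ell,\ell]$, and set

$$
r_j(s)=\rho_j\,\mathbf 1[w_j\cdot s>b_j].
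$$

Averaged over $b_j$, the last indicator equals $\frac12+\frac{w_j\cdot s}{2\ell}$, unless $|w_j\cdot s|>\ell$. The exception has probability at most $2e^{-\sqrt a/2}$. By (5) and Cauchy–Schwarz,

$$
\mathbb E[u_jr_j(s)]=\frac{c_0}{2\ell}Ts+O(e^{-c\sqrt a})
$$

in each coordinate. The vectors $u_jr_j(s)$ are independent over $j$, and each coordinate is bounded in modulus by that of a standard Gaussian. A sub-Gaussian tail bound and a union bound over the $a2^a$ pairs $(i,s)$ give, with high probability,

$$
\max_s\Big\|\frac1k\sum_{j\in H}u_jr_j(s)-\frac{c_0}{2\ell}Ts\Big\|_\infty\le Ca^{-5/2}=o(\varepsilon/\ell). \tag{6}
$$

Also, $|w_j\cdot s-b_j|\ge e^{-k/2}$ for all $j$ and $s$, except with probability at most $k2^ae^{-k/2}=o(1)$.

**Step 4: the fields.** Let $M=|P|\log|P|$. With high probability every row of $J_{PP}$ has $\ell^1$ norm below $M-1$. In $0/1$ variables, a neuron with threshold $M$ therefore stays silent.

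Define $b^+_j=b_j$ for selected $j\in H$, and $b^-_i=c_0k\varepsilon/(4\ell)$ for $i\in A$. Set all other entries of $b^\pm$ equal to $M$. The update with thresholds $b^+$ takes $(s,0)$ to $(0,r(s))$. By (4) and (6), the update with thresholds $b^-$ takes $(0,r(s))$ to $(\Gamma(s),0)$, with margin at least one. In spin variables, these thresholds correspond to the fields $f^\pm=J_{PP}\mathbf 1-2b^\pm$. ∎

### 2.4 Cycles of length one and two

For two configurations $x,y$ and a set of neurons $B$, define the event

$$
\mathcal C_B(x,y)=\{\,y_i(Jx)_i>0\ \text{ and }\ x_i(Jy)_i>0\ \text{ for all } i\in B\,\}.
$$

We call these two products the *margins* of neuron $i$. With $[N]$ the set of all neurons,

$$
Z_2:=n_1+2n_2=\sum_{x,y}\mathbb P\big(\mathcal C_{[N]}(x,y)\big).
$$

The pair $(x,y)$ divides the neurons into two *blocks* $U_\pm=\{i:y_i=\pm x_i\}$. For $i\in U_\pm$ put

$$
\zeta_i=y_i\sum_{j\in U_\pm}J_{ij}x_j,\qquad \omega_i=y_i\sum_{j\in U_\mp}J_{ij}x_j .
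$$

Then $y_i(Jx)_i=\zeta_i+\omega_i$ and $x_i(Jy)_i=\zeta_i-\omega_i$, so the condition on neuron $i$ is $\zeta_i>|\omega_i|$. The three vectors $\zeta|_{U_+}$, $\zeta|_{U_-}$ and $\omega$ are independent. Comparing covariances shows that, on a block of size $m\ge2$, we may write

$$
\zeta_i=\sqrt{m-1-\eta}\;g_i+\sqrt\eta\;g_0 \tag{7}
$$

with independent standard Gaussians $g_0,g_i$.

The next lemma records, in the form we need, the known rates [3, 6].

**Lemma 3.** *Fix $0<\eta<1$. Then $n_1\ge1$ and $n_1=e^{(\Sigma_1+o(1))N}$. If $\gamma_N\to0$, the mean number of pairs with $|x\cdot y|\le1$ and all margins larger than $\gamma_N\sqrt N$ is at least $e^{(2\Sigma_1-o(1))N}$. In particular, $n_1/n_2$ is exponentially small.*

*Proof.* Taking $y=x$ in (7) gives

$$
n_1=\mathbb E\Big[\Big(2\Phi\big(g_0\sqrt{\eta/(N-1-\eta)}\big)\Big)^N\Big].
$$

Jensen's inequality and Laplace's method give the first two claims.

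There are $4^Ne^{-o(N)}$ pairs with $|x\cdot y|\le1$. For such a pair, require $g_0\ge S\sqrt{\eta N}$ in both blocks. This has probability $e^{-(\eta S^2+o(1))N}$. Given these two variables, (G2) and the independence of the $g_i$ bound the probability of the margin conditions below by a product over neurons. Each factor is at least $\Phi(\eta S)^2-o(1)$, because the two margins of a neuron are asymptotically independent with variance $N$. Now optimize over $S$. ∎

## 3. Results

### 3.1 Exact simulation of threshold circuits

A *two-layer circuit of width $n$* is a composition of two maps from $\{0,1\}^n$ to itself, each of the form $s\mapsto(\mathbf 1[(Vs)_i\ge v_i])_{i\le n}$ with integer weights $V_{ij}$ and integer thresholds $v_i$.

**Theorem 1.** *Fix $0<\eta<1$, $0<\Sigma<\Sigma_*$ and $C_0<\infty$.*

*(a) For each $N$, prescribe a relay network with weights bounded by $C_0$ and size $a\le C_0N^{1/25}$, where $a\to\infty$. With high probability there are at least $e^{\Sigma N}$ injections $\iota:\mathcal X\to\{\pm1\}^N$ such that $F^2\circ\iota=\iota\circ\Gamma$. Orbits that start in the images of different injections never meet. Along each of these orbits, some neuron changes sign at every step.*

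*(b) For each $N$, prescribe a two-layer circuit $\Xi$ with weights bounded by $C_0$ and width $n\le C_0N^{1/25}$. With high probability there are at least $e^{\Sigma N}$ injections $\iota:\{0,1\}^n\to\{\pm1\}^N$, with disjoint images, such that*

$$
\boxed{\,F^4\circ\iota=\iota\circ\Xi\,}
$$

*Proof.* (a) Proposition 2 requires a field of period two. We obtain its constant part from one background and its alternating part from a second, smaller one.

Fix nested sets $P_2\subset P_1\subset[N]$ of sizes $K_1=\lfloor N^{0.49}\rfloor$ and $K_2=\lfloor K_1^{0.49}\rfloor$. Since $0.49^2>6/25$, we can write $P_2=A\cup H$ with $|H|=k\ge a^6$. Proposition 2 gives fields $f^\pm$ on $P_2$. They depend only on $J_{P_2P_2}$ and auxiliary randomness, and $\|f^\pm\|_\infty\le\sqrt{K_1}$.

The matrix $-J_{P_1P_1}$ belongs to the same ensemble as $J$, with size $K_1$. Apply Proposition 1 to it, with pool $P_2$ and target $-(f^+-f^-)/2$. We obtain a pattern $y$ on $P_1\setminus P_2$ with two properties:

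- whatever the state of $P_2$, the field that $P_1$ exerts through $J$ on a neuron $i\in P_1\setminus P_2$ has sign $-y_i$ and modulus at least one;
- the field of $y$ on $P_2$ is within $e^{-K_2}$ of $(f^+-f^-)/2$.

By linearity, $-y$ has the same properties with the signs reversed.

Next apply Proposition 1 to $J$ with pool $P_1$. Take the target $f$ equal to $(f^++f^-)/2$ on $P_2$ and to $0$ on $P_1\setminus P_2$. For each of the resulting $e^{\Sigma N}$ patterns $x$ and every $\tau\in\{\pm1\}^{P_2}$,

$$
F(\tau,\pm y,x)=\big(\operatorname{sgn}(J_{P_2P_2}\tau+f^\pm+\mathrm{err}),\ \mp y,\ x\big),
\qquad \|\mathrm{err}\|_\infty\le2e^{-K_2}. \tag{8}
$$

The error is smaller than $e^{-k/2}$. Hence $\iota(s)=(\hat s,y,x)$ satisfies $F^2\circ\iota=\iota\circ\Gamma$. The remaining claims hold because $x$ is conserved and $y$ alternates.

(b) After padding, we may assume $n\to\infty$ and $|v_i|\le C_0n+1$. Give each class $n$ data neurons and $n$ *markers*. The markers are all active whenever their class is. Class 2 computes the first layer from class 1, class 1 computes the second layer from class 2, and class 3 is unused.

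To implement the condition $(Vs)_i\ge v_i$, write $1-v_i$ as a sum of $n$ bounded integers and use them as the weights from the markers. Each marker copies a marker of the other class. This is a relay network with bounded weights, and $\Gamma^2$ acts as $\Xi$ on class 1. Apply (a). ∎

One step of a fixed Turing machine on a tape of $n$ cells is a two-layer circuit of width $O(n)$, because each new bit depends on boundedly many old ones. A typical network can therefore run any given machine on a tape of length $N^{1/25}$, for an unlimited time.

### 3.2 Number of limit cycles of even length

**Theorem 2.** *Fix $0<\eta<1$ and $0<\Sigma<\Sigma_*$.*

*(a) With high probability,*

$$
\boxed{\,n_L(J)\ge e^{\Sigma N}\quad\text{for every even } L \text{ with } 4\le L\le\exp(N^{1/25})\,}
$$

*Moreover, for each such $L$, at least $e^{\Sigma N}$ of these cycles are reached from some initial condition after a transient of at least $\exp(N^{1/25})$ steps.*

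*(b) Uniformly over the same lengths, $n_L\ge e^{(2\Sigma_1-o(1))N}$.*

*Proof.* (a) We build a single relay network whose period is programmed by its initial state. Let $n=\lceil2N^{1/25}\rceil$. Each class has $4n+3$ data neurons and equally many markers. Data neurons that are not mentioned below stay silent.

Class 1 holds an $n$-bit counter $p$, an $n$-bit reload value $r$, and a flag $\phi\in\{0,1\}$. The bits are numbered from the least significant one. Class 2 receives a copy of these bits and of the markers, together with

$$
z_i=\mathbf 1[p_1=\dots=p_i=0]\quad(0\le i\le n),\qquad
h_i=\mathbf 1[p=0,\ r_i=0],\qquad
\chi=\mathbf 1[p=0,\ \phi=1].
$$

If $\mu$ is a marker of class 1, these bits are computed from the inputs $\mu-\sum_{j\le i}p_j$, $\ \mu-\sum_jp_j-r_i$ and $\phi-\sum_jp_j$, respectively. Note that $z_0=1$ whenever class 2 is active.

On class 2, consider the linear form

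$$
p_i'=p_i-z_{i-1}+2z_i-h_i .
$$

If $p>0$, it equals $1$ below the lowest nonzero bit of $p$, equals $0$ at that bit, and equals $p_i$ above it. So it is the $i$-th bit of $p-1$. If $p=0$, it equals $r_i$.

Let $\lambda$ be any of the forms $p'_i$, $r_i$, $\phi$, or a marker, read on class 2. The corresponding neuron of class 3 receives the input $\lambda+\chi-z_0$. The corresponding neuron of class 1 receives $\lambda-\chi$, plus the state of its counterpart in class 3. Thus class 2 writes $(p',r,\phi)$ into class 1 when $\chi=0$. When $\chi=1$, it writes them into class 3, which passes them to class 1 one step later.

Let $\mathcal X$ consist of the class 1 states $(p,r,\phi)$ and their forward images. This is a relay network with weights bounded by $2$. The counter runs down to zero and restarts from $r$, with one extra step at the restart if $\phi=1$. Its eventual period is therefore $2(r+1)+\phi$.

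Apply Theorem 1(a). Since some neuron alternates, the corresponding cycles of $F$ have minimal period

$$
L=4(r+1)+2\phi .
$$

As $2^{n-1}\ge\exp(N^{1/25})$, every length in the statement arises with some $r<2^{n-1}$. Different injections give different cycles.

For the transient, start from $p=2^n-1$. The orbit passes through at least $2^{n-1}$ states with $p>r$. None of them is periodic for $\Gamma$, so none of their images is periodic for $F$.

(b) Keep $J_{P_1P_1}$, $y$ and the target $f$ from the proof of Theorem 1. They have the required properties with high probability. We replace the frozen pattern on $B=[N]\setminus P_1$ by an alternating pair $x,x'$.

By Lemma 3, the mean number of pairs that have $|x\cdot x'|\le1$ and form a 2-cycle of $J_{BB}$ with margins above $N^{0.495}$ is at least $e^{(2\Sigma_1-o(1))N}$. Independently of $J_{BB}$, both $J_{P_1B}x$ and $J_{P_1B}x'$ lie within $e^{-K_1}$ of $f$ with probability $e^{-O(K_1^2)}=e^{-o(N)}$.

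Given these two vectors, the entries of $J_{BP_1}$ are Gaussian with bounded means and variances. With conditional probability $1-o(1)$ they are all at most $\log N$ in modulus. The pool then changes the fields on $B$ by at most $K_1\log N<N^{0.495}$. So $B$ alternates between $x$ and $x'$, while $P_1$ evolves as in (8). Since $L$ is even, the period is still $L$. Each cycle arises from at most two ordered pairs. ∎

### 3.3 Average cycle length close to $\eta=1$

Theorem 2(b) shows that $n_L$, for even $L$, grows at least at the rate $2\Sigma_1$ found in [6] for 2-cycles. To prove that 2-cycles dominate, we therefore compare the counts directly rather than through their exponential rates.

**Theorem 3.** *There are absolute constants $\eta_0<1$ and $c>0$ such that, for every fixed $\eta\in[\eta_0,1)$ and all large $N$,*

$$
\boxed{\,\sum_{L\ge3}L\,n_L\le e^{-c\sqrt N}\,n_2\,}
$$

*Consequently, the average (2) satisfies $\bar L=2+O(e^{-c\sqrt N})$.*

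Let $d(x)$ be the number of neurons at which $x$ and $F^2(x)$ differ. Flipping $d$ neurons moves the fields by about $\sqrt d$, and this normally flips about $\sqrt{dN}$ neurons at the next step. A small disturbance that fails to grow is therefore exceptional. Given $\delta>0$, call $x$ *stalled* if

$$
1\le d(x)\le\delta N\qquad\text{and}\qquad d(F(x))\le4\,d(x).
$$

**Lemma 4.** *There are absolute constants $\delta,c>0$ such that, for $0<\eta<1$ and large $N$, the mean number of stalled configurations is at most $e^{-c\sqrt N}Z_2$.*

This lemma involves only three steps of the dynamics, and is proved in Appendix C. It remains to show that, near symmetry, every long cycle contains many stalled configurations.

*Proof of Theorem 3.* Take $\delta$ from Lemma 4. For suitable absolute constants $\nu$ and $C$, the following two properties hold outside an event of probability $e^{-N}$:

1. For every $x$, at most $\delta N/2$ of the fields $(Jx)_i$ have modulus below $\nu\sqrt N$.
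2. $\|J-J^{\mathsf T}\|\le C\sqrt{(1-\eta)N}$.

For the first, use (7) with $y=x$ and condition on $g_0$. A union bound over $x$ and over sets of neurons bounds the failure probability by $4^N\nu^{\delta N/2}$. The second is the standard norm bound for an antisymmetric Gaussian matrix whose entries have variance $2(1-\eta)$.

Assume both properties, and let $(x_t)$ be a cycle of length $L\ge3$. Put $v_t=\sqrt{d(x_t)/N}$, so that $N^{-1/2}\le v_t\le1$. As in the energy argument for symmetric networks, the contribution of the symmetric part of $J$ telescopes around the cycle. Hence

$$
\sum_t(x_{t+2}-x_t)\cdot Jx_{t+1}=\frac12\sum_t(x_{t+2}-x_t)\cdot(J-J^{\mathsf T})x_{t+1}. \tag{9}
$$

The $t$-th term on the left is twice the sum of $|(Jx_{t+1})_i|$ over the neurons where $x_t$ and $x_{t+2}$ differ. It is nonnegative, and it is at least $\nu\delta N^{3/2}$ when $d(x_t)>\delta N$. The $t$-th term on the right is at most $C\sqrt{1-\eta}\,N^{3/2}v_t$. Choose $\eta_0$ with $C\sqrt{1-\eta_0}\le\nu\delta/4$. Then

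$$
\#\{t:d(x_t)>\delta N\}\le\tfrac14\sum_tv_t .
$$

If $d(x_t)\le\delta N$ and $x_t$ is not stalled, then $v_t\le v_{t+1}/2$. Summing over the three kinds of times gives

$$
\sum_tv_t\le\tfrac14\sum_tv_t+\#\{t:x_t\text{ stalled}\}+\tfrac12\sum_tv_t .
$$

So the cycle contains at least $L/(4\sqrt N)$ stalled configurations. By Lemma 4,

$$
\sum_{L\ge3}L\,n_L\le4\sqrt N\,e^{-c\sqrt N}Z_2+2^Ne^{-N}.
$$

Lemma 3 gives $1\le Z_2\le3n_2$, which proves the first claim after decreasing $c$. The second follows from Lemma 3 and the bound $|\bar L-2|\le(n_1+\sum_{L\ge3}Ln_L)/n_2$. ∎

## 4. Discussion and conclusions

We have obtained the following picture for Gaussian couplings.

- For every fixed $0<\eta<1$, a typical network has exponentially many invariant sets on which it carries out a prescribed computation on $O(N^{1/25})$ bits.
- In the same range of $\eta$, it has exponentially many cycles of each even length from $4$ to $\exp(N^{1/25})$.
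- For $\eta$ close to one, all cycles longer than two together make up a vanishing fraction of the mean number of periodic configurations.

Both reciprocity and asymmetry are needed in the construction. Reciprocity supplies the backgrounds, and the rate $\Sigma_*$ vanishes at $\eta=0$. Asymmetry supplies the vectors $z_j$ by which hidden neurons are selected. At $\eta=1$, Theorem 2 is false by [1].

Theorem 2 also changes how the rates $\Sigma_L$ of [6] should be read. That calculation attributes the saddle points with an overlap equal to one to shorter cycles. On our cycles, configurations two steps apart differ in at most $N^{0.49}$ neurons. Their overlap tends to one, although the period may be enormous. The rates of [6] may well describe cycles made of macroscopically distinct configurations. However, a rate that tends to zero with $L$ cannot describe the total number of cycles of even length $L$.

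Several questions remain open. Our lengths are stretched exponentials, with an exponent that we have not optimized, whereas [4, 5, 6] predict true exponentials. We do not treat odd lengths, $\eta\le0$, or random initial conditions. Theorem 3 concerns a ratio of means, and our $\eta_0$ is much closer to one than the estimates $\eta_c\approx0.32$–$0.39$ of [6]. Finally, the chaotic side of the transition, the divergence of $\bar L$ at small positive $\eta$, is not proved here.

## Appendix A. Moments of the number of stable patterns

Let $Y$ be an $n\times n$ matrix from our ensemble, with an independent diagonal of $N(0,1+\eta)$ entries added. Then

$$
\mathbb E\,Y_{ij}Y_{kl}=\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk},
$$

so the law of $Y$ is invariant under orthogonal conjugation. Put

$$
\theta=\frac{\eta}{1+\eta},\qquad \xi_i(x)=\frac{x_i(Yx)_i}{\sqrt n},\qquad \bar\xi(x)=\frac1n\sum_i\xi_i(x).
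$$

For $\gamma\ge0$ and a standard Gaussian $g$, define

$$
E_\gamma=\mathbb E[g\mid g\ge\gamma],\qquad s_\gamma=\log\big(2\Phi(-\gamma)\big)+\tfrac12\theta E_\gamma^2 .
$$

Thus $E_0=\sqrt{2/\pi}$ and $s_0=\Sigma_*$. The patterns we count are

$$
\mathcal S(Y)=\Big\{x\in\{\pm1\}^n:\ \xi_i(x)\ge\gamma\text{ for all }i,\quad|\bar\xi(x)-E_\gamma|\le\frac{\log n}{n}\Big\}.
$$

Let $\mathcal N_q$ be the number of ordered pairs in $\mathcal S(Y)$ with overlap $x\cdot x'/n=q$.

**Lemma A.** *For every sufficiently small $\gamma>0$ there are $c,C>0$ such that*

$$
n^{-C}e^{ns_\gamma}\le\mathbb E|\mathcal S(Y)|\le n^{C}e^{ns_\gamma},\qquad
\mathbb E\,\mathcal N_q\le n^Ce^{n(2s_\gamma-cq^2)}\quad\text{for all }q .
$$

*The statement is uniform for $\eta$ in compact subsets of $(0,1)$.*

*Proof.* **Densities.** Let $e_1,e_2$ be orthonormal, and put $g_a=Ye_a$ and $m_{ab}=e_a\cdot Ye_b$. Express $(g_1,g_2)$ in a basis that extends $e_1,e_2$. The coordinates $m_{11}$, $m_{22}$ and $(m_{12}+m_{21})/\sqrt2$ have variance $1+\eta$. The coordinate $(m_{12}-m_{21})/\sqrt2$ has variance $1-\eta$. All other coordinates are standard, and all are independent.

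Relative to the standard Gaussian law, $g_1$ therefore has density $(1+\eta)^{-1/2}e^{\theta m_{11}^2/2}$, and $(g_1,g_2)$ has density at most

$$
C\exp\Big\{\frac\theta2\Big[m_{11}^2+m_{22}^2+\tfrac12(m_{12}+m_{21})^2\Big]\Big\}. \tag{A.1}
$$

**First moment.** Take $e_1=x/\sqrt n$, so that $m_{11}=\sqrt n\,\bar\xi(x)$. Under the standard law, the conditions $\xi_i\ge\gamma$ have probability $\Phi(-\gamma)^n$. Given them, the condition on $\bar\xi$ has probability at least $n^{-1/2}$, by the Berry–Esseen theorem. On this event the density is $n^{O(1)}e^{n\theta E_\gamma^2/2}$. This proves the bounds on $\mathbb E|\mathcal S(Y)|$. They also settle the cases $q=\pm1$, since $s_\gamma>0$ for small $\gamma$.

**Second moment.** Let $|q|<1$, and put $p=(1+q)/2$ and $p'=1-p$. Take

$$
e_1=\frac{x+x'}{2\sqrt{pn}},\qquad e_2=\frac{x-x'}{2\sqrt{p'n}} .
$$

Define the wedge

$$
\Omega_p=\{(u,v):\sqrt p\,u-\sqrt{1-p}\,|v|\ge\gamma\}.
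$$

Where $x_i=x'_i$, the conditions $\xi_i(x),\xi_i(x')\ge\gamma$ say that $(x_ig_{1i},x_ig_{2i})\in\Omega_p$. Elsewhere they say that $(x_ig_{2i},x_ig_{1i})\in\Omega_{p'}$. Let $w(p)$ be the standard Gaussian measure of $\Omega_p$, and let $\mu(p)=\sqrt p\,\mathbb E[u\mid\Omega_p]$.

The two conditions on $\bar\xi$ imply

$$
(pm_{11}+p'm_{22})^2=nE_\gamma^2+O(\log n).
$$

Put $\varsigma=p^2+p'^2=(1+q^2)/2$. The bracket in (A.1) equals $(pm_{11}+p'm_{22})^2/\varsigma+|V|^2$, where

$$
V=\Big(\frac{p'm_{11}-pm_{22}}{\sqrt\varsigma},\ \frac{m_{12}+m_{21}}{\sqrt2}\Big).
$$

Under the standard law, $V$ is a standard Gaussian vector in the plane. Now condition this law on the wedges, which form a convex set. Then

$$
|\mathbb EV|^2=\frac n\varsigma\big(p'\mu(p)-p\mu(p')\big)^2 .
$$

Write $e^{\theta|V|^2/2}$ as the average of $e^{\sqrt\theta\,\lambda\cdot V}$ over a standard Gaussian $\lambda\in\mathbb R^2$, and apply (G1). Since $\theta/(1-\theta)=\eta$, we get

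$$
\mathbb E\,e^{\theta|V|^2/2}\le(1-\theta)^{-1}e^{\eta|\mathbb EV|^2/2}.
$$

There are $2^n\binom n{pn}\le2^np^{-pn}p'^{-p'n}$ pairs with overlap $q$. Hence $\mathbb E\,\mathcal N_q\le n^Ce^{n\Psi(q,\gamma)}$, where

$$
\Psi(q,\gamma)=p\log\frac{2w(p)}p+p'\log\frac{2w(p')}{p'}
+\frac{\theta E_\gamma^2+\eta\big(p'\mu(p)-p\mu(p')\big)^2}{1+q^2}. \tag{A.2}
$$

Since $w(\frac12)=\Phi(-\gamma)^2$, we have $\Psi(0,\gamma)=2s_\gamma$.

**The case $\gamma=0$.** Put $\psi=\arcsin q$ and $Q=2\psi/\pi$. The wedge $\Omega_p$ has half-angle $\arcsin\sqrt p$, and polar coordinates give

$$
2w(p)=\frac{1+Q}2,\qquad \mu(p)=E_0\,\frac{1+q}{1+Q}.
$$

The same formulas hold for $p'$, with $q$ and $Q$ negated. The first two terms of (A.2) are thus minus a relative entropy, so their sum is nonpositive.

The product formula for the cosine gives $\cos\psi\le1-Q^2$, and we also have $|\psi|\cos\psi\le|\sin\psi|$. Therefore

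$$
|p'\mu(p)-p\mu(p')|=E_0\,|Q|\,\frac{\cos^2\psi}{1-Q^2}\le\frac2\pi E_0\,|q| .
$$

As $\eta\le2\theta$ and $\theta E_0^2=2s_0$, it follows that

$$
\Psi(q,0)\le2s_0\,\frac{1+8q^2/\pi^2}{1+q^2}\le2s_0-s_0\Big(1-\frac8{\pi^2}\Big)q^2. \tag{A.3}
$$

The coefficient of $q^2$ is negative, because $\pi^2>8$.

**Small $\gamma>0$.** On $|q|\le\frac12$, the function $\Psi$ is smooth in $(q,\gamma)$ and even in $q$. Hence $(\Psi(q,\gamma)-2s_\gamma)/q^2$ extends continuously to $q=0$. By (A.3) and compactness, it is at most $-c$ when $\gamma$ is small.

For $|q|>\frac12$, repeat the second moment bound with the larger wedges of $\gamma=0$, keeping the conditions on $\bar\xi$. The resulting exponent is at most $\Psi(q,0)+O(\gamma)$. By (A.3), this is at most $2s_\gamma-cq^2$ for small $\gamma$. ∎

## Appendix B. Proof of Proposition 1

Let $n=|B|$ and $\epsilon=1/\log n$. Realize $J_{BB}$ as the off-diagonal part of

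$$
\sqrt{1-\epsilon^2}\,Y+\epsilon\,G. \tag{B.1}
$$

Here $Y$ is as in Appendix A, with correlation $\eta/(1-\epsilon^2)$, and $G$ has independent standard Gaussian entries. The matrices $Y$, $G$ and $J_{PB}$ are independent. Fix $\gamma>0$ so small that Lemma A applies and $s_\gamma-\Sigma$ is bounded below by a positive constant.

**Step 1: many patterns that are stable on almost all rows.** Call a set $\mathcal S\subset\{\pm1\}^B$ *spread* if

- $|\mathcal S|\ge n^{-C_1}e^{ns_\gamma}$, and
- for every $q$, two independent uniform elements of $\mathcal S$ have overlap $q$ with probability at most $n^{C_1}e^{-cnq^2}$.

By Lemma A and the Paley–Zygmund inequality, $|\mathcal S(Y)|$ exceeds half its mean with probability at least $n^{-C}$. By Markov's inequality, all the $\mathcal N_q$ are at most $n^{C+2}$ times their means, except with probability $O(n^{-C-1})$. So, for a large constant $C_1$, the set $\mathcal S(Y)$ is spread with probability at least $n^{-C_1}$.

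In the Frobenius norm, $Y$ is a $\sqrt2$-Lipschitz image of a standard Gaussian vector. By (G4), with high probability there is a matrix $Y^*$ such that $\mathcal S(Y^*)$ is spread and $\|Y-Y^*\|_F^2\le C\log n$. Replacing $Y^*$ by $Y$ changes $\xi_i(x)$ by at most the Euclidean norm of row $i$ of $Y-Y^*$. This bound does not depend on $x$.

With high probability there are therefore a spread set $\mathcal S$ and a set $I$ of at most $C\log n$ rows such that, for all $x\in\mathcal S$,

$$
\xi_i(x)\ge\gamma/2\quad(i\notin I),\qquad \xi_i(x)\ge-\log n\quad(i\in I). \tag{B.2}
$$

Condition on such a $Y$, and fix $\mathcal S$ and $I$.

**Step 2: repairing $I$ and tuning the pool.** Define

$$
X_i(x)=\frac{(Gx)_i}{\sqrt n}\quad(i\in B),\qquad X_i(x)=\frac{(J_{PB}x)_i}{\sqrt n}\quad(i\in P).
$$

These Gaussian processes are independent for different $i$. Each has unit variance, and its correlation at two patterns is their overlap. Let $\mathcal A_x$ be the event that

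$$
x_iX_i(x)\in[\log^3n,\ \log^3n+1]\quad(i\in I),\qquad
|\sqrt n\,X_i(x)-f_i|\le e^{-K}\quad(i\in P).
$$

Its probability $p_0$ does not depend on $x$, and $p_0\ge\exp(-N^{0.99})$.

All these intervals lie in $[-t,t]$, where $t=\log^3n+1$. On $[-t,t]^2$, the bivariate Gaussian density with correlation $|q|\le\frac12$ is at most $e^{2|q|t^2}$ times the product density. For patterns with such an overlap,

$$
\mathbb P(\mathcal A_x\cap\mathcal A_{x'})\le p_0^2\exp\big(|q|N^{0.491}\big).
$$

Now average $\mathbb P(\mathcal A_x\cap\mathcal A_{x'})/p_0^2$ over pairs in $\mathcal S$, using that $\mathcal S$ is spread.

- Overlaps $|q|\le N^{-0.495}$ contribute at most $1+o(1)$.
- Overlaps $N^{-0.495}<|q|\le\frac12$ contribute at most $\sum_qn^{C_1}\exp(-cnq^2+|q|N^{0.491})=o(1)$.
- Overlaps $|q|>\frac12$ contribute at most $n^{C}e^{-cn/4}/p_0=o(1)$.

By Chebyshev's inequality, with high probability $\mathcal A_x$ holds for $(1+o(1))p_0|\mathcal S|$ patterns $x\in\mathcal S$.

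**Step 3: the remaining rows.** Among these patterns, discard those with $|X_i(x)|>\frac\gamma4\log n$ for some $i\in B\setminus I$. By independence of the rows, the mean number discarded is $o(p_0|\mathcal S|)$. With high probability, at least $\frac12p_0|\mathcal S|\ge e^{\Sigma N}$ patterns remain. By (B.2), each of them satisfies

$$
\sqrt{1-\epsilon^2}\,\xi_i(x)+\epsilon\,x_iX_i(x)\ge\gamma/5\qquad\text{for all } i\in B .
$$

With high probability, the entries of $J_{BP}$ and the diagonal entries of (B.1) are all at most $\log N$ in modulus. Removing the diagonal and adding the field of any $\tau$ then changes each field on $B$ by at most $(K+1)\log N=o(\sqrt n)$. This gives the first part of (3). The second part is contained in $\mathcal A_x$. ∎

## Appendix C. Proof of Lemma 4

Assume $\delta\le1/15$. Let $x$ be stalled, and put $y=F(x)$ and $x'=F(y)$. Let $D$ be the set where $x$ and $x'$ differ, and let $d=|D|$. Choose a set $R$ of size $5d$ that contains $D$ and every neuron where $y$ and $F(x')$ differ. With $B=[N]\setminus R$, both events

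$$
\mathcal C=\mathcal C_B(x,y),\qquad \mathcal C'=\mathcal C_B(x',y)
$$

occur. We prove two estimates for deterministic data $(x,y,D,R)$, where $x'$ is $x$ flipped on $D$:

$$
\mathbb P(\mathcal C\cap\mathcal C')\le2e^{-c\sqrt{dN}}\big[\mathbb P(\mathcal C)+\mathbb P(\mathcal C')\big]+e^{-4N}, \tag{C.1}
$$

$$
\sum_{x,y}\mathbb P\big(\mathcal C_B(x,y)\big)\le(CN/d)^{6d}\,Z_2. \tag{C.2}
$$

The constants in them do not depend on $\delta$.

These estimates imply the lemma. For each $d$ there are at most $(CN/d)^{5d}$ choices of $(D,R)$, and there are at most $16^N$ choices of the data altogether. The mean number of stalled configurations is therefore at most

$$
4Z_2\sum_{1\le d\le\delta N}(CN/d)^{11d}e^{-c\sqrt{dN}}+16^Ne^{-4N}.
$$

For small $\delta$, we have $11d\log(CN/d)\le\frac c2\sqrt{dN}$ throughout the sum. Since $Z_2\ge1$, the lemma follows.

### C.1 Proof of (C.1)

Of the two blocks of $(x,y)$, take the one with the larger intersection with $B$, and call this intersection $U$. Then $|U|\ge N/3$. On $U$ we have $x'=x$ and $y=\pm x$, with a fixed sign.

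Let $m'$ be the size of the whole opposite block. Each neuron of $D$ belongs to the opposite block for exactly one of the pairs $(x,y)$ and $(x',y)$. Since (C.1) is symmetric in $x$ and $x'$, we may assume $m'\ge d/2$.

For $i\in U$, put $\zeta_i^U=y_i\sum_{j\in U}J_{ij}x_j$, and write the three margins as

$$
y_i(Jx)_i=\zeta^U_i+\alpha_i,\qquad y_i(Jx')_i=\zeta^U_i+\alpha_i',\qquad x_i(Jy)_i=\zeta^U_i+\beta_i .
$$

The vector $\zeta^U$ has the representation (7) with $m=|U|$. The triples $(\alpha_i,\alpha'_i,\beta_i)$ are independent of each other and of $J_{UU}$. Their entries are centered Gaussians of variance at most $N$. The differences $\alpha_i-\alpha_i'$ and $\beta_i-\alpha_i=-2\omega_i$ have variances $4d$ and $4m'\ge2d$.

**Many rows have $\alpha_i\le\beta_i$.** The variables $h_i=(\beta_i-\alpha_i)/(2\sqrt{m'})$, $i\in U$, are independent standard Gaussians. Negating all couplings between the two blocks of $(x,y)$ preserves the law of $J$ and the convex event $\mathcal C$, and it negates $h$. Hence $\sum_ih_i$ has conditional mean zero given $\mathcal C$. By (G1), for any $\epsilon>0$,

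$$
\mathbb P\Big(\mathcal C,\ \sum_ih_i<-\epsilon N\Big)\le e^{-\epsilon^2N/2}\,\mathbb P(\mathcal C). \tag{C.3}
$$

Next consider the event that $\sum_ih_i\ge-\epsilon N$ although at most $\epsilon N$ of the $h_i$ are nonnegative. Sum over the set of nonnegative indices, and use $\mathbb Ee^{th_i}=e^{t^2/2}$ and $\mathbb E[e^{th_i};h_i<0]\le1/t$. For $t\ge1$, the probability of this event is at most

$$
2^N\,e^{t\epsilon N}\,e^{t^2\epsilon N/2}\,t^{-(1/3-\epsilon)N}.
$$

Take $t=\epsilon^{-1/2}$, and fix $\epsilon$ so small that this is at most $e^{-5N}$.

**Most rows are regular.** Call $i\in U$ *regular* if

$$
|\alpha_i|,\ |\alpha'_i|,\ |\beta_i|\le\lambda\sqrt N,\qquad |\alpha_i-\alpha'_i|,\ |\alpha_i-\beta_i|\ge\sqrt d/\lambda .
$$

A row is irregular with a probability that tends to zero, uniformly, as $\lambda\to\infty$. Since the rows are independent, we can fix $\lambda$ so that, except with probability $e^{-5N}$, at most $\epsilon N/2$ rows are irregular and $|g_0|\le\lambda\sqrt N$.

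**The cost of the third constraint.** Condition on $g_0$ and on all couplings outside $J_{UU}$. Suppose that $\sum_ih_i\ge-\epsilon N$ and that neither of the two events of probability $e^{-5N}$ occurs. Then at least $\epsilon N/2$ regular rows have $\alpha_i\le\beta_i-\sqrt d/\lambda$. On each of these rows, according to the sign of $\alpha_i-\alpha_i'$, one of the inequalities

$$
\min(\alpha_i,\alpha'_i,\beta_i)\le\min(\alpha_i,\beta_i)-\frac{\sqrt d}\lambda,\qquad
\min(\alpha_i,\alpha'_i,\beta_i)\le\min(\alpha'_i,\beta_i)-\frac{\sqrt d}\lambda
$$

holds. So one of them holds on at least $\epsilon N/4$ regular rows.

The conditions on $B\setminus U$ do not involve $J_{UU}$, and so are already decided. If they hold for both events, the conditional probabilities of $\mathcal C$, $\mathcal C'$ and $\mathcal C\cap\mathcal C'$ all have the form

$$
\prod_{i\in U}\Phi\Big(\frac{\sqrt\eta\,g_0+\min(\cdots)}{\sqrt{|U|-1-\eta}}\Big),
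$$

with the corresponding minima. On regular rows the arguments lie in a fixed bounded interval, on which $(\log\Phi)'\ge c$. Each of the $\epsilon N/4$ rows thus contributes a ratio of at most $e^{-c\sqrt{d/N}}$, and every other row contributes a ratio of at most one.

The conditional probability of $\mathcal C\cap\mathcal C'$ is therefore at most $e^{-c\sqrt{dN}}$ times that of $\mathcal C$ or that of $\mathcal C'$. Averaging, and adding (C.3) and the two exceptional probabilities, gives (C.1).

### C.2 Proof of (C.2)

First suppose that neither block of $(x,y)$ is a singleton. Given $\zeta$, repeated use of (G2) gives

$$
\mathbb P(\mathcal C_{[N]}\mid\zeta)\ge\mathbb P(\mathcal C_B\mid\zeta)\prod_{i\in R}\mathbb P(|\omega_i|<\zeta_i\mid\zeta).
$$

Every factor is increasing in $\zeta$. By (7), $\zeta$ is an increasing function of independent variables. So (G3) gives

$$
\mathbb P(\mathcal C_{[N]})\ge\mathbb P(\mathcal C_B)\prod_{i\in R}\mathbb P(|\omega_i|<\zeta_i).
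$$

For a neuron in a block of size $m\ge2$,

$$
\mathbb P(|\omega_i|<\zeta_i)=\frac1\pi\arcsin\sqrt{\frac{m-1}{N-1}}\ge c\sqrt{m/N}.
$$

A block that contains $r\le5d$ neurons of $R$ has $m\ge r$. It therefore contributes at least $(c\sqrt{r/N})^r\ge(c'd/N)^{5d/2}$ to the product. Hence $\mathbb P(\mathcal C_B)\le(CN/d)^{5d}\,\mathbb P(\mathcal C_{[N]})$, and these pairs contribute at most $(CN/d)^{5d}Z_2$ to the sum in (C.2).

Now suppose that one block is a singleton $\{j\}$, so that $y=\pm x$ away from $j$. If $j\in B$, then $\zeta_j=0$ and $\mathcal C_B(x,y)$ is empty. If $j\in R$, then $\mathcal C_B(x,y)\subset\mathcal C_B(x,\pm x)$, and the pair $(x,\pm x)$ has no singleton block. Including these pairs therefore multiplies the bound by at most $N+1\le(CN/d)^d$. This proves (C.2), and with it Lemma 4. ∎
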